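# Smoothed logarithmic coherence: PPT cost and squashed entanglement of a dephased Bell pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much logarithmic coherence per copy remains when many copies of a state may be approximated with vanishing error. For a qubit with equal populations and $\ell_1$-norm coherence $b$, the answer is an explicit function $R(b)$, with $R(2/\pi)=1/2$. It equals both the vanishing-error PPT entanglement cost and the squashed entanglement of the corresponding mixture of two Bell states. These equalities extend to an explicit region of unequal populations. The function $R$, which recently appeared in coding theory, also gives the optimal additive lower bound on the logarithmic coherence of many qubits in terms of their individual coherences. For arbitrary finite-dimensional states we find a single-letter lower bound on the rate, which is exact if the approximating matrices are not required to be positive.

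## I. Introduction

Superpositions are fragile, and no source delivers exactly the state it was built to prepare. The resource theory of coherence [1] allows for this by considering many copies and an error that vanishes as their number grows. In this regime the distillable coherence is the relative entropy of coherence $C_r$, and the cost under incoherent operations is the coherence of formation $C_f$ [2].

Rana, Parashar, Winter and Lewenstein [3] studied a third quantity, the logarithmic coherence
$$
C_{\log}(\rho)=\log_2[1+C_{\ell_1}(\rho)]=\log_2\|\rho\|_{\ell_1},\qquad \|X\|_{\ell_1}=\sum_{i,j}|X_{ij}|,
$$
and proved $C_r\le C_{\log}$. It is the logarithmic negativity of the maximally correlated state
$$
\hat\rho=\sum_{i,j}\rho_{ij}|ii\rangle\langle jj| .
$$
It is also the cost of preparing $\hat\rho$ *without error* by PPT channels [4,5], meaning channels that remain completely positive after conjugation by the partial transpose.

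Although $C_{\log}$ is additive, a small perturbation of $\rho^{\otimes n}$ can change it by an amount proportional to $n$. This raises the question of how much of it is stable. We therefore study
$$
C_{\log}^\infty(\rho)=\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac1n\min\Big\{C_{\log}(\sigma):\ \sigma\text{ a state},\ \tfrac12\|\sigma-\rho^{\otimes n}\|_1\le\epsilon\Big\}.\tag{1}
$$
A companion question is how far correlations can push $C_{\log}$ below the sum of its values on the subsystems.

Two entanglement measures enter the answer. The first is the PPT cost $E_{\rm PPT}$, the number of Bell pairs per copy that PPT channels need in order to prepare a state with vanishing error. The second is the squashed entanglement $E_{\rm sq}=\frac12\inf I(A{:}B|E)$, where the infimum runs over finite-dimensional extensions [6].

To our knowledge, neither has been evaluated for a mixed entangled state diagonal in two Bell vectors. The cost of these states under local operations and classical communication is known [7]. For the PPT cost there are computable lower bounds [8,9] and a general zero-error formula [10]; see also Ref. [11]. For $E_{\rm sq}$ there are upper bounds from particular extensions [12,13], and the variant with classical extensions has been evaluated [14].

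We show that for these states both measures equal (1), and we compute the common value. The resulting function is not itself new: it is the asymptotic rate of Delsarte's linear program for binary codes, determined by Salmon [15,16]. Our optimal extensions are of the same kind as the many-qubit construction in those works. What we add is the link to the three quantities above, through a converse valid for every state, extension and PPT protocol. The results of Refs. [15,16] are not used in the proofs. We treat qubits first, then pure states, and then arbitrary states.

## II. Qubit case

For $0<k<1$, let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals of modulus $k$, and put
$$
\mathbf K'=\mathbf K\big(\sqrt{1-k^2}\big),\qquad \tau=\pi\mathbf K'/\mathbf K,\qquad q=e^{-\tau}.
$$
With $H_2$ the binary entropy, define
$$
b_-(k)=\frac2\pi\,\frac{\mathbf E-(1-k^2)\mathbf K}{k},\qquad b_+(k)=\frac2\pi\,\mathbf E,\qquad
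T(k)=\sum_{m\ge1}(-1)^{m-1}H_2\Big(\frac{q^m}{1+q^m}\Big).
$$
As $k$ runs from $0$ to $1$, $b_-$ increases from $0$ to $2/\pi$ and $b_+$ decreases from $1$ to $2/\pi$. We define $R$ on $[0,1]$ by
$$
R(b_-(k))=T(k),\qquad R(b_+(k))=1-T(k),\tag{2}
$$
together with $R(0)=0$, $R(2/\pi)=1/2$ and $R(1)=1$. This function is continuous (Appendix A).

**Theorem 1.** *Every $n$-qubit state $\sigma$ with one-qubit marginals $\sigma_1,\dots,\sigma_n$ satisfies*
$$
C_{\log}(\sigma)\ \ge\ \sum_{l=1}^nR\big(C_{\ell_1}(\sigma_l)\big).\tag{3}
$$
*The function $R$ is optimal: $R(b)$ is the infimum of $C_{\log}(\sigma)/n$ over all $n$ and all $n$-qubit states with $C_{\ell_1}(\sigma_l)=b$ for every $l$.*

Earlier superadditivity relations refine the inequality $C_{\ell_1}(\sigma)\ge\sum_lC_{\ell_1}(\sigma_l)$ [17]. Combining Ref. [3] with the superadditivity of $C_r$ gives (3) with the smaller function $1-H_2(\frac{1-b}2)$ in place of $R(b)$.

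For the main result, put $z_0(b_-(k))=(1-k^2)^{1/8}$, $z_0(0)=1$, and $z_0(b)=0$ for $b\ge2/\pi$.

**Theorem 2.** *Every qubit state $\rho$ with $C_{\ell_1}(\rho)=b$ satisfies*
$$
R(b)\le C_{\log}^\infty(\rho)=E_{\rm PPT}(\hat\rho)\le E_{\rm sq}(\hat\rho).
$$
*At any rate below $R(b)$, the trace distance in (1), and that of any PPT preparation, tends to $1$ exponentially in $n$. If $|\rho_{00}-\rho_{11}|\le z_0(b)$, and in particular if the populations are equal, then*
$$
C_{\log}^\infty(\rho)=E_{\rm PPT}(\hat\rho)=E_{\rm sq}(\hat\rho)=R(b).\tag{4}
$$

For equal populations, $\hat\rho$ is, up to local phases, the mixture of two Bell states with weights $(1\pm b)/2$. The table compares the rates in this case.

| $b$ | $C_r$ | $R(b)$ | $C_f$ | $C_{\log}$ |
|---|---|---|---|---|
| $0.5$ | 0.189 | 0.350 | 0.355 | 0.585 |
| $2/\pi$ | 0.316 | 0.500 | 0.513 | 0.711 |
| $0.9$ | 0.714 | 0.825 | 0.858 | 0.926 |

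Equation (4) also covers a sizeable set of unequal populations. At $b=1/2$, for example, $z_0\approx0.835$, while positivity allows $|\rho_{00}-\rho_{11}|$ up to about $0.866$.

The proofs, given in Appendices A and B, rest on two notions. The first is a *witness*: a matrix function $W(\zeta)$, bounded and continuous on the strip $0\le\operatorname{Re}\zeta\le1$ and analytic inside, such that
$$
\|W(\mathrm it)\|\le1,\qquad \max_{i,j}|W_{ij}(1+\mathrm it)|\le1\qquad(t\in\mathbb R).
$$
Here $\|\cdot\|$ is the operator norm. Tensor products of witnesses are witnesses, and the three-lines theorem gives
$$
|\operatorname{Tr}XW(\theta)|\le\|X\|_1^{1-\theta}\,\|X\|_{\ell_1}^{\theta}\qquad(0\le\theta\le1).\tag{5}
$$
The lower bounds come from a $2\times2$ witness built from elliptic functions.

The second is a *splitting* of $\rho$: a family of matrices $V_i$ of a common size with $\operatorname{Tr}V_iV_j^\dagger=\rho_{ij}$. Reading each $V_i$ as a vector of a bipartite system $EF$, the vectors $\sum_i|ii\rangle|V_i\rangle$ are exactly the purifications of $\hat\rho$ on $ABEF$. For these, $I(A{:}B|E)=S(AE)+S(BE)-S(E)-S(F)$, so
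$$
E_{\rm sq}(\hat\rho)=\inf_Vh(V),\qquad
h(V)=\sum_iS(V_iV_i^\dagger)-\frac12S\Big(\sum_iV_iV_i^\dagger\Big)-\frac12S\Big(\sum_iV_i^\dagger V_i\Big).\tag{6}
$$
Here $S(X)=-\operatorname{Tr}X\log_2X$, also for unnormalized $X$. The upper bounds come from a sequence of fermionic splittings.

## III. Pure states

For pure states, smoothing has its usual effect of replacing a Rényi entropy by the Shannon entropy.

**Proposition 3.** *Every pure state satisfies $C_{\log}^\infty(\psi)=C_r(\psi)$.*

*Proof.* The amplitudes of $\psi$, regarded as $1\times1$ matrices, form a splitting with $h=C_r(\psi)$. The claim follows from Proposition 4 and Theorem 5 below. ∎

A pure qubit with $b=2/\pi$ thus has rate about $0.513$, which exceeds $R(b)$. Some condition on the populations is therefore necessary in (4).

## IV. Arbitrary states

The relation of (1) to entanglement holds in every finite dimension.

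**Proposition 4.** *Every state satisfies $C_{\log}^\infty(\rho)=E_{\rm PPT}(\hat\rho)\le E_{\rm sq}(\hat\rho)$.*

The equality is a smoothed version of the zero-error result of Refs. [4,5]. The inequality parallels Lami's bound on PPT distillation by $E_{\rm sq}$ [18]. Both are proved in Appendix C.

Optimizing over witnesses gives a quantity involving only one copy. For $0<\theta<1$, let
$$
N_\theta(X)=\sup_W|\operatorname{Tr}XW(\theta)|,\qquad C_\star(\rho)=\lim_{\theta\downarrow0}\frac1\theta\log_2N_\theta(\rho).\tag{7}
$$
The norm $N_\theta$ is Calderón's complex interpolation between the trace norm and the $\ell_1$ norm [19].

**Theorem 5.** *For every finite-dimensional state $\rho$ the limit in (7) exists, and for every $0<\epsilon<1$,*
$$
\lim_{n\to\infty}\frac1n\log_2\min\big\{\|X\|_{\ell_1}:\ X=X^\dagger,\ \|X-\rho^{\otimes n}\|_1\le\epsilon\big\}=C_\star(\rho).\tag{8}
$$
*Moreover,*
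$$
C_r(\rho)\le C_\star(\rho)\le C_{\log}^\infty(\rho)\le C_{\log}(\rho).\tag{9}
$$
*The middle inequality is an equality for pure states and for the qubit states covered by (4).*

The proof is in Appendix D. The matrix $X$ in (8) need not be positive, which is why we obtain only a lower bound on (1) in general.

## V. The single-letter rate: a strong monotone which is convex

Logarithmic coherence fails to be convex [3]. Passing to $C_\star$ restores this property.

**Proposition 6.** *The quantity $C_\star$ is additive under tensor products, convex, and strongly monotone under incoherent operations. It vanishes exactly on incoherent states.*

*Proof.* Additivity follows from the multiplicativity of $N_\theta$, shown in Appendix D. The last statement follows from (9). Since $N_\theta$ is a norm, convexity follows from
$$
C_\star(\rho)\ln2=\lim_{\theta\downarrow0}\frac{N_\theta(\rho)-1}{\theta}.\tag{10}
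$$

Let $K_a$ be incoherent Kraus operators. Each column of $K_a$ has at most one nonzero entry, so
$$
\sum_a\big\|K_a|i\rangle\langle j|K_a^\dagger\big\|_{\ell_1}=\sum_a\big\|K_a|i\rangle\big\|\,\big\|K_a|j\rangle\big\|\le1 .
$$
Thus $X\mapsto\bigoplus_aK_aXK_a^\dagger$ contracts the $\ell_1$ norm as well as the trace norm, and by interpolation it contracts $N_\theta$. Block-diagonal witnesses give $N_\theta(\bigoplus_aX_a)\ge\sum_aN_\theta(X_a)$. For the outcomes $\rho_a$, with probabilities $p_a$, we obtain $\sum_ap_aN_\theta(\rho_a)\le N_\theta(\rho)$. Equation (10) now gives strong monotonicity. ∎

Since $E_{\rm sq}$ is also additive [6], all the rates coincide and add up on tensor products of pure states and the qubit states in (4).

## VI. Relevance

The squashed entanglement of a channel is the largest $E_{\rm sq}$ that one use of it can establish, and it bounds the two-way capacities [12]. The qubit channel that multiplies off-diagonal entries by $b$ can be simulated by teleportation over its Choi state [20]. By monotonicity of $E_{\rm sq}$, the maximum is attained at that state. The squashed entanglement of the dephasing channel is therefore exactly $R(b)$, which completes for this channel the optimization considered in Refs. [12,13].

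Theorem 2 is also a quantitative no-cloning statement. Encode a uniform bit in two pure states of overlap $b$, and apply any channel with two outputs $E$ and $F$. Their Holevo informations satisfy
$$
\chi_E+\chi_F\le2-2R(b),
$$
and the bound is optimal. Indeed, adding the environment of the channel to $F$ can only increase $\chi_F$, and isometries correspond to splittings with $\chi_E+\chi_F=2-2h(V)$.

Finally, consider splittings in which $V_0$ and $V_1$ are positive. Then $h(V)$ and $2\operatorname{Tr}V_0V_1$ are the two functionals in the hierarchy of code bounds of Gay, Jeronimo and Liu (see Ref. [15], Sec. 2.3), which is related to the channel criterion of Alrabiah and Guruswami [21]. Salmon showed that their optimal trade-off is the Delsarte rate $R_D$, first at half rate [15] and then at every distance [16]. Comparison with Theorem 2 and Appendix B gives
$$
R(b)=R_D\Big(\frac{1-b}2\Big).
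$$
So for $0<\delta<1/2$, the linear programming bound at relative distance $\delta$ is the PPT cost of a Bell pair with phase-flip probability $\delta$. The converse in Ref. [15] uses a harmonic majorant on a half-disk, and our witness can be viewed as a matrix counterpart of that argument.

## VII. Discussion and conclusion

For mixed states, smoothing logarithmic coherence need not produce either $C_r$ or $C_f$. For a dephased maximally coherent qubit it produces $R(b)$. The squashed entanglement of the associated Bell mixture is then an exact preparation cost, although $E_{\rm sq}$ is not monotone under PPT channels in general.

Two questions remain. We have not evaluated $C_{\log}^\infty$ or $E_{\rm sq}$ for mixed qubit states with $|\rho_{00}-\rho_{11}|>z_0(b)$. We also do not know whether positivity can always be imposed in (8) without changing the rate. If it can, then $C_\star$ is the PPT cost of every maximally correlated state.

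## Appendix A: Proof of the lower bounds in Theorems 1 and 2

We write $\mathsf X,\mathsf Y,\mathsf Z$ for the Pauli matrices and treat the two branches of (2) together:

- for $b=b_-(k)$, put $\kappa=k$ and $u_j=(j+\frac12)\tau$;
- for $b=b_+(k)$, put $\kappa=1$ and $u_j=j\tau$.

We use the following classical identities [22,23], in which $t$ is real and $x=\pi t/2\mathbf K$:
$$
\sum_{j\in\mathbb Z}\operatorname{sech}u_j=\frac{2\kappa\mathbf K}\pi,\qquad
\sum_{j\in\mathbb Z}\operatorname{sech}^2u_j=\frac{2\kappa\mathbf K}\pi\,b,\qquad
\prod_{j\ge0}\tanh u_j=z_0(b),\tag{A1}
$$
$$
\operatorname{sn}t=\frac{2q^{1/4}}{\sqrt k}\sin x\prod_{l\ge1}\frac{1-2q^{2l}\cos2x+q^{4l}}{1-2q^{2l-1}\cos2x+q^{4l-2}},\tag{A2}
$$
$$
\operatorname{cn}(t-\mathrm i\mathbf K')=\frac{\mathrm i\operatorname{dn}t}{k\operatorname{sn}t},\qquad
\operatorname{dn}(t-\mathrm i\mathbf K')=\frac{\mathrm i\operatorname{cn}t}{\operatorname{sn}t}.\tag{A3}
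$$
The functions $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ are analytic for $|\operatorname{Im}v|<\mathbf K'$. On the line $\operatorname{Im}v=-\mathbf K'$, their only singularities are simple poles at $-\mathrm i\mathbf K'+2\mathbf K\mathbb Z$.

*Continuity of $R$.* Let $\eta(u)=H_2(\frac{1+\tanh u}2)$. The $m$th entropy in the series for $T$ is $\eta(m\tau/2)$, so on both branches
$$
R(b)=\sum_{j\ge0}\big[\eta(u_j)-\eta(u_j+\tau/2)\big].\tag{A4}
$$
Clearly $T\to0$ as $k\to0$. As $k\to1$ we have $\tau\to0$, and
$$
|1-2T|=\Big|\sum_{j\ge0}\big[\eta(j\tau)-2\eta(j\tau+\tfrac\tau2)+\eta(j\tau+\tau)\big]\Big|\le\frac\tau2\int_0^\infty|\eta''|\longrightarrow0 .
$$
Hence $R$ is continuous on $[0,1]$.

*The witness.* Let $g=\operatorname{dn}+\mathrm ik\operatorname{sn}$ on the branch $b_-$, and $g=\operatorname{cn}+\mathrm i\operatorname{sn}$ on the branch $b_+$. Since $g(v)g(-v)=1$, we can write $g=e^{2\mathrm i\vartheta}$ on $|\operatorname{Im}v|<\mathbf K'$, with $\vartheta$ analytic and $\vartheta(0)=0$. Then $\vartheta'(0)=\kappa/2$. On the same strip define
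$$
\phi(v)=-\sum_{m\ge1}\frac{t_m}m\sin\frac{m\pi v}{\mathbf K},\qquad t_m=\frac{q^m}{(1+q^m)^2}=\frac14\operatorname{sech}^2\frac{m\tau}2,
$$
$$
U(v)=\exp\big[\mathrm i\phi(v)+\mathrm i\vartheta(v)\mathsf X\big].
$$
Both $\phi$ and $\vartheta$ are odd and are real on the real axis, where $U$ is therefore unitary. The squares of the entries of $U$ are
$$
\tfrac12e^{2\mathrm i\phi}(\cos2\vartheta\pm1),\tag{A5}
$$
where $\cos2\vartheta$ is $\operatorname{dn}$ on the first branch and $\operatorname{cn}$ on the second.

Put $y=e^{\mathrm i\pi v/\mathbf K}$, so that $2\mathrm i\phi=-\sum_mt_m(y^m-y^{-m})/m$. This differs from $\ln(1-qy)$ by a function analytic for $q<|y|<q^{-2}$. Hence $e^{2\mathrm i\phi}$ continues across $\operatorname{Im}v=-\mathbf K'$, and its zeros cancel the poles of $\cos2\vartheta$ on that line. The functions (A5) are thus analytic near the closed strip $-\mathbf K'\le\operatorname{Im}v\le0$. They have period $4\mathbf K$, so they are bounded on it.

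Now let $v=t-\mathrm i\mathbf K'$ with $t\notin2\mathbf K\mathbb Z$. Expanding the logarithm of (A2) in a Fourier series gives
$$
\operatorname{Re}(2\mathrm i\phi)=-\sum_{m\ge1}\frac{1-q^m}{m(1+q^m)}\cos2mx=\ln\big(\sqrt k\,q^{-1/4}|\operatorname{sn}t|\big).
$$
By (A3), $|\cos2\vartheta\pm1|=\kappa/(k|\operatorname{sn}t|)$. Both functions (A5) therefore have constant modulus on this line, namely
$$
M^2=\frac{\kappa}{2\sqrt k\,q^{1/4}} .
$$
In particular they do not vanish there, so their square roots, the entries of $U$, also continue across the line. It follows that
$$
W_b(\zeta)=M^{-\zeta}\,U(-\mathrm i\mathbf K'\zeta)
$$
is a witness. For real $|\theta|<1$ it has the form $\exp[\alpha(\theta)+\beta(\theta)\mathsf X]$, with $\alpha,\beta$ real and smooth, $\alpha(0)=\beta(0)=0$, and
$$
\alpha'(0)=-\ln M-\tau\sum_{m\ge1}t_m,\qquad\beta'(0)=\frac{\kappa\mathbf K'}2>0 .
$$

*Its value.* We claim that
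$$
\alpha'(0)+b\,\beta'(0)=R(b)\ln2.\tag{A6}
$$
Define
$$
A=\sum_{m\ge1}(-1)^{m-1}\ln(1+q^m),\qquad B=\sum_{m\ge1}(-1)^{m-1}\frac{mq^m}{1+q^m}.
$$
Then $T\ln2=A+\tau B$. Setting $t=\mathbf K$ in (A2) gives $A=\frac12\ln(2q^{1/4}/\sqrt k)$. Interchanging the sums in $B=\sum_{m,l\ge1}(-1)^{m+l}mq^{ml}$ gives $B=\sum_l(-1)^{l-1}t_l$. By (A1),
$$
b\,\beta'(0)=\frac\tau4\sum_{j\in\mathbb Z}\operatorname{sech}^2u_j .
$$

On the branch $b_-$ we have $-\ln M=A$ and $b\beta'(0)=2\tau\sum_{m\text{ odd}}t_m$. The left side of (A6) is then $A+\tau B$.

On the branch $b_+$ we have $-\ln M=\ln2-\tau/4-A$ and $b\beta'(0)=\tau/4+2\tau\sum_{m\ge2\text{ even}}t_m$. The left side is then $\ln2-A-\tau B$. This proves (A6).

*Proof of (3).* After local diagonal unitaries we may assume $\operatorname{Tr}\sigma_l\mathsf X=b_l:=C_{\ell_1}(\sigma_l)$. If $b_l>0$, choose $0<a_l<b_l$ with $a_l\ne2/\pi$, and use the witness $W_{a_l}$ on qubit $l$. If $b_l=0$, put $a_l=0$ and use the identity. Let $W$ be the tensor product of these witnesses.

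By (5), $\operatorname{Tr}\sigma W(\theta)\le\|\sigma\|_{\ell_1}^\theta$, with equality at $\theta=0$. Differentiating there, and using (A6) and $\beta'(0)>0$, gives $\sum_lR(a_l)\le C_{\log}(\sigma)$. Letting $a_l\to b_l$ proves (3).

*The converse in Theorem 2.* We may assume $\operatorname{Tr}\rho\mathsf X=b>0$. Given $r<R(b)$, choose $a\in(0,b)$ with $a\neq2/\pi$ and $R(a)>r$. Applying (A6) to $W_a$, we can fix a small $\theta>0$ such that
$$
\beta(\theta)>0,\qquad\mu:=\alpha(\theta)+a\beta(\theta)-\theta r\ln2>0 .
$$
Let $Q$ project onto the eigenvalues of $\sum_l\mathsf X_l$ that are at least $na$. Then $Q\le e^{-n[\alpha(\theta)+a\beta(\theta)]}W_a(\theta)^{\otimes n}$. By (5),
$$
\sigma\ge0,\quad\operatorname{Tr}\sigma\le1,\quad\|\sigma\|_{\ell_1}\le2^{nr}\quad\Longrightarrow\quad\operatorname{Tr}\sigma Q\le e^{-n\mu}.\tag{A7}
$$
On the other hand, Hoeffding's inequality gives $\operatorname{Tr}\rho^{\otimes n}Q\ge1-e^{-n(b-a)^2/2}$. This proves the exponential converse for (1), and hence $C_{\log}^\infty(\rho)\ge R(b)$.

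For a PPT preparation at rate $r$, the compression of the output to the maximally correlated subspace satisfies the hypotheses of (A7), by (C1) below. The test $Q$, embedded in that subspace, gives the same conclusion. ∎

## Appendix B: Proof of the upper bounds in Theorems 1 and 2

We use two standard facts about fermionic Gaussian states [24]. Such a state is determined, through Wick's rule, by its real antisymmetric covariance matrix $\Gamma$. If the eigenvalues of $\mathrm i\Gamma$ are $\pm\tanh v_j$, its entropy is $\sum_j\eta(v_j)$. The equally spaced levels $u_j$ used below are familiar from the half-chain states of the Ising model [25].

*The splitting.* On $N$ qubits, labeled $j=0,\dots,N-1$, let
$$
\omega=\bigotimes_j\frac{\mathbb 1+\tanh u_j\,\mathsf Z}2,\qquad\gamma_j=\mathsf Z_0\cdots\mathsf Z_{j-1}\mathsf X_j,\qquad\gamma=\sum_j\sqrt{w_j}\,\gamma_j .
$$
The probabilities $w_j$ are proportional to $\operatorname{sech}u_j$, except that the weight of $u_0$ is halved when $u_0=0$. The state $\omega$ is Gaussian with respect to the Majorana operators $\gamma_j$ and $\mathsf Z_0\cdots\mathsf Z_{j-1}\mathsf Y_j$. Also, $\gamma$ is a Hermitian unitary that exchanges the parity projectors $P_\pm=(\mathbb 1\pm\mathsf Z^{\otimes N})/2$.

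Consider the positive matrices
$$
V_0=P_+\sqrt\omega,\qquad V_1=P_+\gamma\sqrt\omega\,\gamma=\gamma P_-\sqrt\omega\,\gamma .
$$
They form a splitting of a qubit state $\rho_N$ with population difference
$$
\operatorname{Tr}\omega(P_+-P_-)=\prod_{j<N}\tanh u_j .
$$
Since $\sqrt\omega$ is diagonal and $\gamma_j$ flips only bit $j$, we have $\operatorname{Tr}\sqrt\omega\,\gamma_j\sqrt\omega\,\gamma_l=\delta_{jl}\operatorname{sech}u_j$. The two parity sectors contribute equally to $\operatorname{Tr}\sqrt\omega\,\gamma\sqrt\omega\,\gamma$, so
$$
C_{\ell_1}(\rho_N)=2\operatorname{Tr}V_0V_1=\sum_{j<N}w_j\operatorname{sech}u_j .
$$
By (A1), $\rho_N$ converges to a state with coherence $b$ and population difference $z_0(b)$.

Put $\bar\omega=(\omega+\gamma\omega\gamma)/2$. Then $S(V_0^2)+S(V_1^2)=S(\omega)$ and $V_0^2+V_1^2=2P_+\bar\omega$. The two parity blocks of $\bar\omega$ are unitarily equivalent, whence
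$$
h(V)=S(\omega)-S(\bar\omega)+1.\tag{B1}
$$

*The spectrum of $\bar\omega$.* Let $\Gamma$ be the covariance matrix of $\omega$, and let $e\in\mathbb R^{2N}$ be the unit vector representing $\gamma$. Complete $\gamma$ to an orthonormal family of Majorana operators. Conjugation by $\gamma$ negates the even monomials that contain $\gamma$ and fixes the other even monomials. Odd monomials have zero mean. By Wick's rule, $\bar\omega$ is therefore Gaussian, and its covariance matrix is $\Gamma$ with the row and column of $e$ set to zero.

By Cramer's rule, the compression of $\mathrm i\Gamma$ to $e^\perp$ has characteristic polynomial
$$
\det(y-\mathrm i\Gamma)\,\langle e,(y-\mathrm i\Gamma)^{-1}e\rangle .
$$
The spectral measure of $\mathrm i\Gamma$ at $e$ has mass proportional to $\operatorname{sech}u$ at $\tanh u$, for $u$ in the set $L_N=\{\pm u_j:0\le j<N\}$. At $y=\tanh v$, the resolvent element is thus proportional to
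$$
\sum_{u\in L_N}\frac{\operatorname{sech}u}{\tanh v-\tanh u}=\cosh v\sum_{u\in L_N}\frac1{\sinh(v-u)}.\tag{B2}
$$
The last sum decreases strictly from $+\infty$ to $-\infty$ on each interval $(u_j,u_{j+1})$ with $0\le j\le N-2$. Let $v_j$ be its zero there.

This gives $2N-2$ eigenvalues $\pm\tanh v_j$ for $\bar\omega$. The remaining two vanish, since one belongs to $e$ and the spectrum is symmetric. Equation (B1) becomes
$$
h(V)=\sum_{j=0}^{N-1}\eta(u_j)-\sum_{j=0}^{N-2}\eta(v_j).
$$

*The limit.* As $N\to\infty$, the last sum in (B2) converges on each interval to the sum over the full lattice. That sum is strictly decreasing, and by reflection symmetry it vanishes at the midpoint. Hence $v_j\to u_j+\tau/2$. Since $\eta(v_j)\le\eta(u_j)$ and $\sum_j\eta(u_j)<\infty$, dominated convergence and (A4) give $h(V)\to R(b)$.

By (6) and the continuity of $E_{\rm sq}$ [26], we obtain $E_{\rm sq}(\hat\rho)\le R(b)$ when $\rho_{00}-\rho_{11}=z_0(b)$. Exchanging the two basis labels and using the convexity of $E_{\rm sq}$ [6] extends this to $|\rho_{00}-\rho_{11}|\le z_0(b)$. The cases $b=2/\pi$ and $b=1$ follow by continuity, and for $b=0$ the state $\hat\rho$ is separable. With Appendix A and Proposition 4, this proves Theorem 2.

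It remains to show that Theorem 1 is optimal. Let $b<b'\le1$ and $\epsilon=(b'-b)/2$. By (4), there are states within trace distance $\epsilon$ of $[(\mathbb 1+b'\mathsf X)/2]^{\otimes n}$ with $C_{\log}\le n[R(b')+o(1)]$. Each of their marginals has coherence at least $b$. Local dephasing lowers these coherences to exactly $b$ without increasing $C_{\log}$. Now let $b'\downarrow b$. For $b=1$, a product state attains the bound. ∎

## Appendix C: Proof of Proposition 4

*The PPT cost.* Let a PPT channel produce $\omega$ from the maximally entangled state $\Phi_D$ of Schmidt rank $D$. Then $\|\omega^{T_B}\|_1\le\|\Phi_D^{T_B}\|_1=D$. The compression of $\omega$ to the maximally correlated subspace has entries
$$
\sigma_{xy}=\langle xx|\omega|yy\rangle=\langle xy|\omega^{T_B}|yx\rangle .
$$
These entries of $\omega^{T_B}$ lie in distinct rows and columns. Pairing with a permutation matrix carrying suitable phases gives
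$$
\|\sigma\|_{\ell_1}\le\|\omega^{T_B}\|_1\le D.\tag{C1}
$$
If $\omega$ is within trace distance $\epsilon$ of $\hat\rho^{\otimes n}$, then $\operatorname{Tr}\sigma\ge1-\epsilon$ and $\|\sigma-\rho^{\otimes n}\|_1\le2\epsilon$. Normalizing $\sigma$ proves $C_{\log}^\infty(\rho)\le E_{\rm PPT}(\hat\rho)$.

Conversely, given a state $\sigma$, put
$$
D=\lceil\|\sigma\|_{\ell_1}\rceil+1,\qquad G=\|\sigma\|_{\ell_1}^{-1}\sum_{x,y}|\sigma_{xy}|\,|xy\rangle\langle xy| .
$$
As in Ref. [5], test whether the input is $\Phi_D$, and output $\hat\sigma$ if it is and $G$ otherwise. The partially transposed Choi matrix of this channel has two blocks, proportional to $(D-1)G+\hat\sigma^{T_B}$ and $(D+1)G-\hat\sigma^{T_B}$. Both are positive, because $|\hat\sigma^{T_B}|=\|\sigma\|_{\ell_1}G$. This proves the reverse inequality.

*The squashed entanglement.* Fix a splitting $V$ and $\delta>0$, and put
$$
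H=\sum_iS(V_iV_i^\dagger),\qquad\omega_E=\sum_iV_iV_i^\dagger,\qquad\omega_F=\sum_iV_i^\dagger V_i .
$$
For a string $x$ let $V_x=V_{x_1}\otimes\cdots\otimes V_{x_n}$. The squared singular values of all the $V_x$ together form a product distribution of entropy $nH$. Obtain $V_x'$ from $V_x$ by deleting those below $\lambda=2^{-n(H+\delta)}$.

Let $P_E$ project onto the eigenvalues of $\omega_E^{\otimes n}$ not exceeding $2^{-n[S(\omega_E)-\delta]}$, and define $P_F$ likewise. Set $\tilde V_x=P_EV_x'P_F$. Then
$$
V_x-\tilde V_x=(\mathbb 1-P_E)V_x+P_EV_x(\mathbb 1-P_F)+P_E(V_x-V_x')P_F .
$$
The law of large numbers, applied to each term, gives $\sum_x\|V_x-\tilde V_x\|_2^2\to0$ in the Hilbert–Schmidt norm. The positive matrix $\sigma_{xy}=\operatorname{Tr}\tilde V_x\tilde V_y^\dagger$ and the state $\rho^{\otimes n}$ are therefore reductions of vectors whose distance tends to zero. Thus $\|\sigma-\rho^{\otimes n}\|_1\to0$.

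Using the singular value decomposition, write $V_x'=a_xc_x^\dagger$ with
$$
a_xa_x^\dagger=(V_x'V_x'^\dagger)^{1/2},\qquad c_xc_x^\dagger=(V_x'^\dagger V_x')^{1/2}.
$$
Then $\sigma_{xy}=\operatorname{Tr}[(a_y^\dagger P_Ea_x)(c_x^\dagger P_Fc_y)]$. Two applications of the Cauchy–Schwarz inequality give
$$
\|\sigma\|_{\ell_1}\le\sum_{x,y}\|a_y^\dagger P_Ea_x\|_2\,\|c_x^\dagger P_Fc_y\|_2
\le\Big\|\sum_xP_Ea_xa_x^\dagger P_E\Big\|_2\,\Big\|\sum_xP_Fc_xc_x^\dagger P_F\Big\|_2 .
$$
The truncation ensures $\sum_xa_xa_x^\dagger\le\lambda^{-1/2}\omega_E^{\otimes n}$. The square of the first factor is therefore at most
$$
\lambda^{-1}\operatorname{Tr}P_E(\omega_E^{\otimes n})^2\le2^{n[H-S(\omega_E)+2\delta]} .
$$
The second factor is bounded in the same way, so $\|\sigma\|_{\ell_1}\le2^{n[h(V)+2\delta]}$. Normalizing $\sigma$, letting $\delta\to0$ and using (6) completes the proof. ∎

## Appendix D: Proof of Theorem 5

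The duality theorem for complex interpolation of finite-dimensional spaces [19] states that
$$
N_\theta(X)=\inf_F\ \sup_{t\in\mathbb R}\ \max\big\{\|F(\mathrm it)\|_1,\ \|F(1+\mathrm it)\|_{\ell_1}\big\}.\tag{D1}
$$
Here $F$ runs over matrix functions that are bounded and continuous on the closed strip, analytic inside, and satisfy $F(\theta)=X$. Tensor products are admissible in both (7) and (D1), so
$$
N_\theta(X\otimes Y)=N_\theta(X)N_\theta(Y).
$$
Vertical translates of witnesses are witnesses. The three-lines theorem on a narrower strip therefore gives
$$
N_\theta(X)\le\|X\|_1^{1-\theta/\theta'}N_{\theta'}(X)^{\theta/\theta'}\qquad(0<\theta<\theta'<1).\tag{D2}
$$
Thus $\theta^{-1}\log_2N_\theta(\rho)$ is nondecreasing in $\theta$. It is nonnegative because the identity is a witness, so the limit in (7) exists.

*Upper bound in (8).* Given $M>N_\theta(\rho)$, choose $F$ in (D1) with $F(\theta)=\rho$ and boundary norms at most $M$. For $\lambda>0$, apply the Poisson formula for the strip to $\lambda^{\zeta-\theta}F(\zeta)^{\otimes n}$ at $\zeta=\theta$. The two boundary lines give a decomposition
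$$
\rho^{\otimes n}=X_0+X_1,\qquad\|X_0\|_1\le\lambda^{-\theta}M^n,\qquad\|X_1\|_{\ell_1}\le\lambda^{1-\theta}M^n .
$$
Take $\lambda^\theta=M^n/\epsilon$. The Hermitian part of $X_1$ is then feasible in (8), with $\ell_1$ norm at most $\epsilon^{1-1/\theta}M^{n/\theta}$. Letting $n\to\infty$, then $M\downarrow N_\theta(\rho)$, and then $\theta\downarrow0$ proves the bound.

*Lower bound in (8).* Write $C_\star=C_\star(\rho)$. Suppose that for some $r<C_\star$ and infinitely many $n$ there are feasible $X_n$ with $\|X_n\|_{\ell_1}\le2^{nr}$. For each fixed $s>0$, multiplicativity and (5) give
$$
N_{s/n}(\rho^{\otimes n})\to2^{sC_\star},\qquad N_{s/n}(X_n)\le2\cdot2^{sr}.
$$
Fix $s'>s$. For large $n$ these estimates give $N_{s'/n}(\rho^{\otimes n}-X_n)\le4\cdot2^{s'C_\star}$. By (D2),
$$
N_{s/n}(\rho^{\otimes n}-X_n)\le\epsilon^{1-s/s'}\,4^{s/s'}\,2^{sC_\star}.
$$
The triangle inequality for $N_{s/n}$ now yields, in the limit of large $n$,
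$$
1\le2\cdot2^{-s(C_\star-r)}+\epsilon^{1-s/s'}4^{s/s'} .
$$
Letting $s'\to\infty$ and then $s\to\infty$ gives $1\le\epsilon$, a contradiction.

*The inequalities (9).* The second follows from (8), and the third from the additivity of $C_{\log}$. For the first, let $\Delta=\operatorname{diag}(\rho)$ and
$$
W(\zeta)=\Delta^{-\zeta/2}\rho^\zeta\Delta^{-\zeta/2},
$$
with powers taken on the supports. This is a witness, since $|(\rho^{1+\mathrm it})_{ij}|\le\sqrt{\rho_{ii}\rho_{jj}}$. Expanding at $\theta=0$ gives $\operatorname{Tr}\rho W(\theta)=1+\theta\,C_r(\rho)\ln2+o(\theta)$, so $C_\star\ge C_r$.

For pure states, equality in the middle of (9) follows from Proposition 3. For a qubit with $\operatorname{Tr}\rho\mathsf X=b>0$, the witnesses $W_a$ of Appendix A give $C_\star(\rho)\ge R(b)$ as $a\uparrow b$. Equality therefore holds whenever (4) does. ∎

## References

[1] T. Baumgratz, M. Cramer, and M. B. Plenio, Phys. Rev. Lett. **113**, 140401 (2014).

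[2] A. Winter and D. Yang, Phys. Rev. Lett. **116**, 120404 (2016).

[3] S. Rana, P. Parashar, A. Winter, and M. Lewenstein, *Logarithmic coherence: Operational interpretation of $\ell_1$-norm coherence*, arXiv:1612.09234.

[4] H. Zhu, M. Hayashi, and L. Chen, arXiv:1704.02896, Theorem 5.

[5] K. Audenaert, M. B. Plenio, and J. Eisert, Phys. Rev. Lett. **90**, 027901 (2003).

[6] M. Christandl and A. Winter, J. Math. Phys. **45**, 829 (2004).

[7] G. Vidal, W. Dür, and J. I. Cirac, Phys. Rev. Lett. **89**, 027901 (2002).

[8] L. Lami and B. Regula, Nat. Phys. **19**, 184 (2023).

[9] X. Wang, M. Jing, and C. Zhu, Phys. Rev. Lett. **134**, 190202 (2025).

[10] F. A. Mele, S. Sen, and L. Lami, *Cost of entanglement simplified: a single-letter formula (after all)*, arXiv:2611.41528.

[11] *All about entanglement cost*, arXiv:2612.27193.

[12] M. Takeoka, S. Guha, and M. M. Wilde, IEEE Trans. Inf. Theory **60**, 4987 (2014).

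[13] K. Goodenough, D. Elkouss, and S. Wehner, New J. Phys. **18**, 063005 (2016).

[14] *Separating squashed entanglement from conditional entanglement of mutual information*, arXiv:2612.39274.

[15] A. Salmon, *The half-rate linear programming bound for binary codes is $\frac12-\frac1\pi$*, arXiv:2609.03736.

[16] A. Salmon, *The rate of the Delsarte bound for binary codes and spheres*, arXiv:2610.21263.

[17] X. Qi, T. Gao, and F. Yan, arXiv:2007.09544; K.-K. Yang, Z.-X. Shen, Z.-X. Wang, and S.-M. Fei, arXiv:2411.07803.

[18] L. Lami, *On PPT entanglement distillation*, arXiv:2610.12454.

[19] A. P. Calderón, Studia Math. **24**, 113 (1964); J. Bergh and J. Löfström, *Interpolation Spaces* (Springer, 1976), Chap. 4.

[20] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, Phys. Rev. A **54**, 3824 (1996).

[21] O. Alrabiah and V. Guruswami, *Binary code rate bounds via classical–quantum channels*, arXiv:2608.09347.

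[22] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed. (Cambridge, 1927), Chaps. 21 and 22.

[23] I. J. Zucker, SIAM J. Math. Anal. **10**, 192 (1979).

[24] S. Bravyi, Quantum Inf. Comput. **5**, 216 (2005).

[25] I. Peschel, M. Kaulke, and Ö. Legeza, Ann. Phys. (Leipzig) **8**, 153 (1999).

[26] R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004).
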